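# THE COMPUTATIONAL PRICE OF δ IN PRIVATE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many samples a polynomial-time $(\varepsilon,\delta)$-differentially private (DP) algorithm needs to reach excess risk $\alpha$ in $d$-dimensional Gaussian linear regression. The answer holds jointly in all four parameters whenever it is at most $d^2$. With $\Lambda=\log(1/\delta)$, it is

$$n^\star=\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac\Lambda\varepsilon+\Big(\frac{d\Lambda}\varepsilon\Big)^{2/3}+\Big(\frac{\min\{\Lambda,d\}}\alpha\Big)^{2/7}\Big(\frac d{\alpha\varepsilon}\Big)^{6/7}.$$

The upper bound is unconditional and loses only logarithmic factors. The lower bound loses $d^{o(1)}$. It assumes the hardness of two planted problems, for which we prove low-degree lower bounds.

The last term is our main finding. Efficiency forces $\log(1/\delta)$ to multiply the cost of *accuracy*, with exponent exactly $2/7$, even at constant success probability. The effect begins at $\log(1/\delta)=\sqrt d$, the scale that appears in the down-stable test of Rubinstein, Ge and Hopkins.

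**Keywords:** differential privacy; linear regression; down-sensitivity; information-computation gaps

## 1 INTRODUCTION

Rubinstein, Ge & Hopkins (2026) privatize least squares by averaging over subsamples that pass a stability test. Their algorithm, STAR, uses

$$n_{\rm STAR}=\widetilde O\Big(\frac d{\alpha^2}+\frac{d(1+\lambda)\Lambda}{\alpha\varepsilon}\Big)\quad\text{samples, where}\quad\lambda=\frac{\Lambda}{\sqrt d}.$$

The parameter $\lambda$ has a specific origin. The test must survive $\Lambda$ deletions, and its cross-leverage condition certifies only about $\sqrt d$ deletions from a subsample of size $O(d)$. Subsamples must therefore grow by a factor $1+\lambda$, and this factor ends up multiplying $d/(\alpha\varepsilon)$.

That last step is surprising. One might expect certification to impose a fixed entry cost, after which accuracy is bought at the statistical rate. We ask:

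> *Must the cost of certifying stability under deletions multiply the cost of accuracy? If so, with what power of $\lambda$?*

We show that it must, and that the power is $2/7$. For $\Lambda\le d$, the last term of $n^\star$ equals

$$\lambda^{2/7}\Big(\frac d{\alpha^2}\Big)^{1/7}\Big(\frac d{\alpha\varepsilon}\Big)^{6/7}.$$

It is hidden by the statistical terms when $\lambda\le1$, and it can exceed every other term by a polynomial factor when $\lambda$ is larger.

### 1.1 Results

Datasets are neighbors if they differ in one sample, and privacy is required on all inputs. Throughout, $\alpha,\varepsilon\le1$ and $\delta\le1/2$. The notation $\widetilde O$ hides powers of $\log n$, and never powers of $\Lambda$.

**Definition 1.1.** In the linear Gaussian model with range $P$, the samples are i.i.d. with $x\sim\mathcal N(0,\Sigma)$ and $y\mid x\sim\mathcal N(x^\top\beta^\star,1)$. The unknown parameters satisfy $P^{-1}I\preceq\Sigma\preceq PI$ and $\|\beta^\star\|\le P$. An algorithm is *$\alpha$-accurate* if, in every such model, its output satisfies $\|\beta-\beta^\star\|_\Sigma\le\alpha$ with probability at least $0.9$. It is *efficient* if it uses $\mathrm{poly}(n,\log P)$ real arithmetic operations and random draws.

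Thus $\log P$ plays the role of bit length. Our sample bounds do not depend on it. Remark B.2 treats unknown noise variance.

Write $n^\star=n_{\rm stat}+n_{\rm geo}+n_{\rm acc}$, where $n_{\rm stat}$ is the sum of the first three terms, $n_{\rm geo}$ is the fourth, and $n_{\rm acc}$ is the fifth. We call our algorithm DSP (*Down-Stable Posterior*).

**Theorem 1.2 (Privacy and utility of DSP).** *DSP (Algorithm 1) is $(\varepsilon,\delta)$-DP and efficient. If $n^\star\le d^2$, it is $\alpha$-accurate with $\widetilde O(n^\star)$ samples. For all parameter values, it is $\alpha$-accurate with*
$$\widetilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{1+\lambda}}{\alpha\varepsilon}+\frac{d\lambda}\varepsilon\Big)\ \text{samples}.$$

For $\delta\le n^{-2}$ and large $P$, even inefficient algorithms need $\widetilde\Omega(n_{\rm stat})$ samples (Cai et al., 2021; Karwa & Vadhan, 2018). Our lower bound for the other two terms uses the following distribution.

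**Definition 1.3 (Hidden outliers).** Fix $\eta\in(0,1/2]$, $\gamma\in(0,1]$, $\kappa\ge0$, and a small absolute constant $c_0$. Let $\varphi$ be the standard Gaussian density. For $|\mu|\le c_0$, let $O_\mu$ have density $\varphi+p\,\mathbf 1_{[-1,1]}$, where $p$ is the unique polynomial of degree at most three that gives total mass one and first three moments
$$(1-\eta)\mu,\qquad1-(1-\eta)\eta\mu^2,\qquad(1-\eta)\eta^2\mu^3 .$$
The coefficients of $p$ are $O(|\mu|)$, so this density lies between $0$ and $2\varphi$. Let $W_\mu$ equal $-O_\mu/\sqrt\eta$ with probability $\eta$ (an *outlier*), and $\sqrt\eta\,\mu$ otherwise. Its first three moments are $0,1,0$.

Under the *null*, samples $(x,y)$ are i.i.d. $\mathcal N(0,I_{d+1})$. Under the *planted* law, a uniform unit vector $v$ is drawn once. In each sample, $y\sim\mathcal N(0,1)$, the part of $x$ orthogonal to $v$ is an independent standard Gaussian, and
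$$\langle x,v\rangle=\sqrt{1-\gamma}\,G+\sqrt\gamma\,W_\mu,\qquad G\sim\mathcal N(0,1),\qquad\mu=\kappa y\,\mathbf 1\{|\kappa y|\le c_0\}.$$

**Hypothesis 1.4.** *Fix $c>0$. Suppose that $N\le d^{O(1)}$, that*
$$\gamma/\eta\le d^{1/2-c}\qquad\text{and}\qquad N\le d^{-c}\,\eta^2d^2/\gamma^4,\tag{1}$$
*and that either (a) $\gamma=1$ and $\kappa=0$, or (b) $\gamma\le1/2$ and $\kappa=1/\log d$. Then no polynomial-time algorithm distinguishes $N$ planted samples from $N$ null samples with constant advantage.*

Case (a) is the planted sparse vector problem with Bernoulli–Gaussian entries (see Mao & Wein, 2021). Case (b) is our variant of the robust regression instance of Diakonikolas, Kong & Stewart (2019). As evidence for both, Proposition C.1 rules out polynomial tests of degree $d^{\Omega(1)}$.

**Theorem 1.5 (Matching lower bound).** *Assume Hypothesis 1.4, fix $c>0$, and let $d\to\infty$. If $n\le d^{O(1)}$ and $n_{\rm stat}\le n\le d^{-c}n^\star$, then no efficient $(\varepsilon,\delta)$-DP algorithm is $\alpha$-accurate with $n$ samples for range $P=\delta^{-4}$.*

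For example, take $\alpha=\varepsilon=d^{-1/4}$ and let $\Lambda$ grow. The complexity passes through four phases:

1. It is $d^{3/2}$ until $\Lambda=\sqrt d$.
2. It grows as $\Lambda^{2/7}$ until $\Lambda=d$.
3. It stays at $d^{23/14}$ until $\Lambda=d^{17/14}$.
4. It grows as $\Lambda^{2/3}$ until it reaches $d^2$.

| Paper | Sample complexity | Example | Poly-time? |
|---|---|---|---|
| Liu et al. (2022) | $\frac d{\alpha^2}+\frac{d+\Lambda}{\alpha\varepsilon}$ | $d^{3/2}$ | No |
| Brown et al. (2024) | $\frac d{\alpha^2}+\frac{d\sqrt\Lambda}{\alpha\varepsilon}+\frac{d\Lambda^2}{\varepsilon^2}$ | $d^3$ | Yes |
| Anderson et al. (2025) | $\frac{d^2}{\alpha^2}+\frac d{\alpha\varepsilon}+\frac\Lambda\varepsilon$ | $d^{5/2}$ | Yes |
| Rubinstein et al. (2026) | $\frac d{\alpha^2}+\frac{d(1+\lambda)\Lambda}{\alpha\varepsilon}$ | $d^{5/2}$ | Yes |
| Theorems 1.2 and 1.5 | $n^\star$, if $n^\star\le d^2$ | $d^{11/7}$ | Yes |

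Table 1: Bounds that do not depend on the condition number, up to logarithms. The example is $\alpha=\varepsilon=d^{-1/4}$ and $\Lambda=d^{3/4}$.

Two limitations remain. Theorem 1.5 also holds when $n^\star>d^2$, but we do not match it throughout that range. Also, DSP solves semidefinite programs and is much slower than STAR.

### 1.2 Techniques

#### 1.2.1 Where the Exponent Comes From

Consider a draw from the tempered posterior $\mathcal N(\hat\beta,\tau^2M^{-1})$, where $\hat\beta$ is the least squares fit and $M=\sum_ix_ix_i^\top$. Accuracy requires $\tau^2\lesssim\alpha^2n/d$.

Suppose $k$ samples carry a share $\rho$ of $M$ in some direction. Deleting them can move $\hat\beta$ by $\sqrt{\rho k}$ in the $M$-norm, which changes the log-density by about $\rho k/\tau^2$. Privacy allows a change of $\varepsilon k$, so we need $\rho\lesssim\varepsilon\alpha^2n/d$.

By (1), an efficient algorithm should be unable to exclude a share $\rho\approx\sqrt{kd}/n^{3/4}$. Setting $k=\min\{\Lambda,d\}/\varepsilon$ and solving for $n$ gives $n_{\rm acc}$. This calculation is only a heuristic about one mechanism. The two theorems show that no efficient mechanism does better and that nothing else needs to be paid.

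#### 1.2.2 A Down-Stable Posterior

**Making the density down-stable.** STAR requires that deleting a sample cannot greatly reduce the acceptance probability of a test. We impose the same requirement on the output density at each point $\beta$. A sum-of-squares relaxation gives a lower bound on the posterior density that accounts for future deletions. Its logarithm is concave in the sample weights, so we can choose the weights separately for each $\beta$. A sample is then discarded only at outputs that it would influence too much. This avoids the $\sqrt\Lambda$ factor of the Gaussian mechanism.

**Sampling.** The resulting density need not be log-concave. We dominate it, on every dataset, by a proposal built from objective perturbation and a short random walk. Rejection sampling then applies.

#### 1.2.3 Extracting the Hidden Direction

Replacing the outliers in Definition 1.3 gives a Gaussian model whose regression vector is a small multiple $a'v$ of the hidden direction. Since $a'\le\alpha$, accuracy alone places no constraint on this shift.

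We apply a random change of basis and a random translation. These hide $v$ *statistically* in the Gaussian model, so the error of any algorithm is almost orthogonal to $v$, except with probability $O(\delta)$. Group privacy transfers this conclusion to the planted data. There, any output of norm at most $\alpha$ must have a positive component along $v$. Two independent runs reveal this component once $\Lambda\gg\sqrt d$.

### 1.3 Related Work

**Computational Lower Bounds for Privacy.** Georgiev & Hopkins (2022) derive hardness from the fact that private estimators with very small failure probability are robust. Diakonikolas et al. (2025) apply this to covariance-aware mean estimation. Anderson et al. (2025) and Adil et al. (2026) apply it to regression, and theirs are the closest lower bounds to ours. That route gives little at constant success probability, and we know of no earlier bound resembling $n_{\rm acc}$. Our moment-matching construction follows Diakonikolas, Kane & Stewart (2017). Random covariance priors appear in statistical lower bounds for privacy (Narayanan, 2023).

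**Certifying Stability.** Diakonikolas et al. (2025) certify sparse singular values at the rate we need, up to an arbitrarily small power of $d$, and suggest applications to privacy. Lemma D.2 is a degree-six version of their bound, based on their Schatten-norm and graph-matrix approach. Its other branch is the cross-leverage argument used by Rubinstein et al. (2026).

**Private Mechanisms.** DSP draws on posterior sampling (Wang, 2018), objective perturbation (Chaudhuri et al., 2011), the extension of mechanisms from typical inputs (Borgs et al., 2018), ladders of outlier thresholds (Brown et al., 2023), and the low sensitivity of sum-of-squares scores (Hopkins et al., 2023).

### 1.4 Organization

Appendix A defines DSP and proves its privacy. Appendix B completes the proof of Theorem 1.2. Appendix C proves Theorem 1.5. Appendix D contains two self-contained primitives.

## A THE DOWN-STABLE POSTERIOR MECHANISM

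### A.1 Notations

**Parameters.** We may assume $P\ge n$. Each sample with $\max\{\|x_i\|,|y_i|\}>P^2$ is first replaced by $(0,0)$, which preserves adjacency. Set
$$T=10^4,\quad\theta=\frac\varepsilon{8T},\quad K=\Big\lceil\frac{\log(4T/\delta)}\theta\Big\rceil,\quad R=20\sqrt{\log n},\quad L=\frac{8dR^2}n,\quad\xi=P^{-2},\quad V=P^6 .$$
Let $C$ be the constant of Lemma D.2 and let $k_0=\min\{K,d/\theta\}$. For $0\le j\le K$, define
$$\rho(k)=\frac{\log^Cn}n\Big(d+\min\big\{k\sqrt d,\ \sqrt k\,(nd^2+n^2)^{1/4}\big\}\Big),\qquad\rho_j=\rho(2j+3),$$
$$\tau_j^2=\Big(\frac{R^4L}{\theta^2}+\frac{15R^2\rho(k_0)}\theta\Big)\Big(1+\frac{\theta j}d\Big).$$
The function $\rho$ is increasing, and $\rho(tk)\le t\rho(k)$ for $t\ge1$. Hence $\rho_j\le5\rho(k_0)(1+\theta j/d)$, and
$$R^2\sqrt L\le\theta\tau_j,\qquad3R^2\rho_j\le\theta\tau_j^2,\qquad(\tau_{j+1}/\tau_j)^d\le e^{\theta/2}.\tag{2}$$
We assume the data-independent conditions $L\le\theta$ and $\rho_K\le1$. If they fail, DSP outputs $0$. They imply that $n/d$ is large and that $2K+3\le n$.

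**Weights.** Let $r_i=y_i-x_i^\top\beta$, and let $e_i$ be $r_i$ clipped to $[-R,R]$. For $w\in[0,1]^n$, put
$$M_w=\xi I+\sum_iw_ix_ix_i^\top,\qquad b_w(\beta)=\sum_iw_ie_ix_i-\xi\beta,\qquad w^z=\big(w_i(1-z_i)\big)_i .$$

**Pseudo-expectations.** We use indeterminates $z_1,\dots,z_n$ and $v\in\mathbb R^d$, modulo $z_i^2=z_i$. Write $Z=\sum_iz_i$ and $u_i=\langle x_i,v\rangle$.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most six, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le3$. It has *budget* $k$ if $\tilde{\mathbb E}[(k-Z)p^2]\ge0$ whenever $\deg p\le2$. Let $\mathcal P_k$ consist of those with budget $k$ that also satisfy $\tilde{\mathbb E}[(V^2-\|v\|^2)p^2]\ge0$ whenever $\deg p\le2$. We use two facts, for integer $k$.

- **(F1)** If $h\in[0,1]^n$, $\sum h_i\le k$ and $\|v_0\|\le V$, then $\mathcal P_k$ contains a true expectation with $\mathbb Ez=h$ and $v=v_0$. This holds because the polytope of such $h$ has integral vertices.
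- **(F2)** If $\tilde{\mathbb E}\in\mathcal P_{k-1}$, then $p\mapsto\tilde{\mathbb E}[p|_{z_i=1}]$ lies in $\mathcal P_k$. This holds because $(k-Z)|_{z_i=1}=(k-1-Z)+z_i^2$.

### A.2 The DSP Algorithm

**Definition A.1 (Levels).** For $0\le s\le K$ and $\|\beta\|\le P^2$, let
$$\Gamma_s(w)=V^{-2}\max\ \tilde{\mathbb E}\Big[\frac{w_lu_l^2}L+\frac1{\rho_j}\sum_iz_iw_iu_i^2-\sum_i(1-z_i)w_iu_i^2\Big],$$
$$\Phi_s(w,\beta)=\max\ \tilde{\mathbb E}\Big[\frac{2\langle b_{w^z}(\beta),v\rangle-v^\top M_{w^z}v}{\tau_j^2}-\theta Z\Big].$$
The maxima range over $l\in[n]$, $j\in\{s,\dots,K\}$ and $\tilde{\mathbb E}\in\mathcal P_{2j-s+3}$. Set
$$F_s(w,\beta)=\tfrac12\log\det\frac{M_w}{2\pi\tau_s^2}-\tfrac12\Phi_s(w,\beta),\qquad\xi_s=\frac{\xi s}{K+1}.$$
We call $w$ *$s$-admissible* if $\sum_i(1-w_i)\le s$ and $\Gamma_s(w)\le\xi_s$. We call it *nearly $s$-admissible* if this holds with $\xi_{s+1}$ in place of $\xi_s$. We say that $w$ *fits* $\beta$ if $w_i=0$ whenever $|r_i|\ge R$.

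The function $\Gamma_s$ is convex in $w$, and $F_s$ is concave in $w$. DSP uses two deterministic searches, implemented in Section A.4.

- The *anchor search* returns a nearly $s$-admissible vector $\omega$. It may fail only if no $s$-admissible vector exists.
- The *value search* at $\beta$ returns a nearly $s$-admissible $w$ that fits $\beta$, and a number $f_s(X,\beta)\le F_s(w,\beta)$. This number is at least $F_s(\tilde w,\beta)-\theta$ for every $s$-admissible $\tilde w$ that fits $\beta$. The search may fail only if no such $\tilde w$ exists.

We set $f_s(X,\beta)=-\infty$ if either search fails or if $\|\beta\|>P^2$.

For fixed $\omega$, the map $-b_\omega$ is the gradient of a strongly convex, piecewise quadratic function. It is therefore a bijection of $\mathbb R^d$. Almost everywhere, its Jacobian is
$$J(\beta)=\xi I+\sum_{i:\,|r_i|<R}\omega_ix_ix_i^\top .$$

> **Algorithm 1: DSP**
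>
> **Input:** Dataset $X=((x_i,y_i))_{i\le n}$. **Output:** A linear model in $\mathbb R^d$.
>
> Run $T$ independent trials. Return the first accepted $\beta$, or $0$ if all trials reject. Each trial is as follows.
>
> 1. Draw $s\ge0$ with probability $\pi_s=(1-e^{-\theta})e^{-\theta s}$. Reject if $s>K$.
> 2. Find an anchor $\omega$, and reject on failure. Set $a_i=\sqrt{\omega_i/L}\,M_\omega^{-1/2}x_i$.
> 3. Run the sampler of Lemma D.1 on $(a_i)$. It either rejects or returns $g$, with sub-probability density $\nu$.
> 4. Solve $M_\omega^{-1/2}b_\omega(\beta)=\tau_sg$. The solution has sub-probability density
> $$p(\beta)=\frac{\nu(g)\det J(\beta)}{\tau_s^d\sqrt{\det M_\omega}}.$$
> 5. Accept $\beta$ with probability $\exp(f_s(X,\beta)-4\theta s)/(4p(\beta))$.

### A.3 Privacy

**Theorem A.2.** *The probability in Step 5 is at most $1/2$, and Algorithm 1 is $(\varepsilon,\delta/2)$-DP.*

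The proof uses three lemmas, each valid for arbitrary data.

**Lemma A.3 (Admissible weights tolerate deletions).** *Let $w$ be nearly $s$-admissible, and let $h\in[0,1]^n$ have $\sum h_i\le s+3$. Then, for every $l$,*
$$w_lx_lx_l^\top\preceq LM_{w^h},\qquad\sum_ih_iw_ix_ix_i^\top\preceq\rho_sM_{w^h},\qquad\log\frac{\det M_w}{\det M_{w^h}}\le\theta\sum_ih_i .$$

*Proof.* Apply (F1) in the definition of $\Gamma_s$, with $j=s$ and any $v_0$ of norm $V$. Since $\Gamma_s(w)\le\xi$, the first two bounds follow. By concavity of $\log\det$, the last quantity is at most $\sum_ih_iw_i\,x_i^\top M_{w^h}^{-1}x_i\le L\sum_ih_i$. □

In particular $\|a_i\|\le1$, as Lemma D.1 requires.

**Lemma A.4 (Down-stability).** *For neighbors $X,X'$, every $\beta$, and every $s<K$,*
$$f_{s+1}(X',\beta)\ge f_s(X,\beta)-3\theta .$$

*Proof.* Assume the right side is finite, and let $w$ be the vector returned by the value search on $X$. Let $i$ be the index at which the datasets differ. Obtain $\tilde w$ from $w$ by setting coordinate $i$ to zero. Every quantity evaluated at $\tilde w$ is the same on $X$ and $X'$.

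Take any $(l,j,\tilde{\mathbb E})$ allowed at level $s+1$. By (F2), substituting $z_i=1$ gives a triple allowed at level $s$, and the substitution turns $w^z$ into $\tilde w^z$. Relative to the objectives for $\tilde w$, the objective of $\Gamma$ gains only nonnegative terms, and the objective of $\Phi$ loses $\theta\,\tilde{\mathbb E}[1-z_i]\le\theta$. Therefore
$$\Gamma_{s+1}(\tilde w)\le\Gamma_s(w)\le\xi_{s+1},\qquad\Phi_{s+1}(\tilde w,\beta)\le\Phi_s(w,\beta)+\theta .$$
So $\tilde w$ is $(s+1)$-admissible and fits $\beta$ on $X'$, and both searches succeed there. Lemma A.3 and (2) give $F_{s+1}(\tilde w,\beta)\ge F_s(w,\beta)-3\theta/2$. The value search loses at most another $\theta$. □

**Lemma A.5 (The proposal dominates).** *At level $s$, $\exp f_s(X,\beta)\le2e^{4\theta s}p(\beta)$.*

*Proof.* Assume the left side is positive, and let $w$ be the vector returned by the value search. Put $w'_i=w_i\omega_i$ and $h=\mathbf 1-w$. Since $w$ fits $\beta$, we have $J(\beta)\succeq M_{w'}$. Applying Lemma A.3 to both $w$ and $\omega$ gives
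$$\sqrt{\det M_w\det M_\omega}\le e^{\theta s}\det J(\beta).\tag{3}$$

Apply (F1) in the definition of $\Phi_s$, with $j=s$, $\mathbb Ez=\mathbf 1-\omega$ and $v_0=M_{w'}^{-1}b_{w'}$. This is allowed because $\|v_0\|\le nRP^4+P^2\le V$. Since $M_{w'}\preceq M_\omega$,
$$\Phi_s(w,\beta)+\theta s\ \ge\ \frac{\|M_\omega^{-1/2}b_{w'}\|^2}{\tau_s^2}=\Big\|g-\frac{\sqrt L}{\tau_s}\sum_ih_i\sqrt{\omega_i}\,e_ia_i\Big\|^2\ \ge\ \|g\|^2-\frac{2R\sqrt L}{\tau_s}\sum_ih_i|\langle a_i,g\rangle| .$$

Write $g=g_0+\Delta$ as in Lemma D.1. Lemma A.3 gives $\sum_ih_ia_ia_i^\top\preceq(\rho_s/L)I$, so by Cauchy–Schwarz,
$$\sum_ih_i|\langle a_i,g\rangle|\le sR+\sqrt{s\rho_s/L}\,\|\Delta\| .$$
Also $R\sqrt{s\rho_s}\,\|\Delta\|/\tau_s\le\|\Delta\|^2/12+3R^2\rho_ss/\tau_s^2$. Using (2), we obtain
$$\tfrac12\Phi_s(w,\beta)\ge\tfrac12\|g\|^2-\tfrac1{12}\|\Delta\|^2-\tfrac52\theta s .$$
Combine this with (3) and the bound $\nu(g)\ge\frac12\varphi(g)e^{\|\Delta\|^2/12}$ of Lemma D.1. □

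*Proof of Theorem A.2.* Lemma A.5 gives the first claim. An accepted output of one trial therefore has sub-probability density
$$Q_X(\beta)=\frac14\sum_{s=0}^K\pi_s\,e^{-4\theta s+f_s(X,\beta)},$$
with total mass $q_X\le1/2$. By Lemma A.4, term $s<K$ for $X$ is at most $e^{8\theta}$ times term $s+1$ for $X'$. Term $K$ has mass at most $\pi_K\le e^{-\theta K}$. Hence, for every event $E$,
$$\int_EQ_X\le e^{8\theta}\int_EQ_{X'}+e^{-\theta K}.$$
Exchanging $X$ and $X'$ and taking $E=\mathbb R^d$ controls the rejection probability:
$$1-q_X\le1-q_{X'}+8\theta q_{X'}+e^{-\theta K}\le e^{8\theta}(1-q_{X'})+e^{-\theta K}.$$
So one trial is $(8\theta,2e^{-\theta K})$-DP. Basic composition over the $T$ trials finishes the proof. □

### A.4 Running Time

Here "poly" means $\mathrm{poly}(n,\log P)$. We use the ellipsoid method for weak convex optimization (Grötschel et al., 1988).

**The searches.** For $k\ge3$, the set $\mathcal P_k$ is a bounded spectrahedron that does not depend on the data. Take $z$ uniform among Boolean vectors with at most three ones, and $v$ independent and uniform on $[-1,1]^d$. This gives a strictly feasible rational point of polynomial bit length. So $\Gamma_s$ and $F_s$ can be evaluated to accuracy $2^{-\rm poly}$ in polynomial time. Their values and Lipschitz constants are at most $2^{\rm poly}$.

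After the forced zeros are removed, the linear constraints on $w$ define an empty set, a point, or a polytope containing a ball of radius $1/\rm poly$. For the value search, maximize the concave function $F_s-H(\Gamma_s-\xi_s)_+$ over this set, with $H=2^{\rm poly}$ sufficiently large. If an admissible vector fitting $\beta$ exists, the approximate maximizer satisfies $\Gamma_s\le(\xi_s+\xi_{s+1})/2$ and has the required value. Near admissibility can then be verified, and the search reports failure if verification fails. The anchor search minimizes $\Gamma_s$ in the same way.

**The proposal.** In Step 4, minimize the associated strongly convex function over $\|\beta\|\le2P^2$, to within distance $\zeta$ of the minimizer. Read off which residuals are clipped, solve the resulting linear system, and reject unless the solution satisfies the equation exactly.

This changes a trial only if the true solution has norm at most $P^2$ and lies within $\zeta$ of a hyperplane $r_i=\pm R$ with $x_i\ne0$. Since $p\le2^{\rm poly}$, some $\zeta=2^{-\rm poly}$ makes this probability at most $\delta/(16T)$. Stopping the walk of Lemma D.1 after $O(\Lambda)$ steps costs the same probability.

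The implementation is thus within total variation $\delta/8$ of Algorithm 1 on every input. Since $(1+e^\varepsilon)\delta/8\le\delta/2$, it is $(\varepsilon,\delta)$-DP.

## B UTILITY ANALYSIS

### B.1 Accuracy on Gaussian Data

**Theorem B.1.** *Suppose $L\le\theta$, $\rho_K\le1$ and $\tau_0^2L\le1/2$. In the model of Definition 1.1, with probability at least $0.95$, the output of Algorithm 1 satisfies*
$$\|\beta-\beta^\star\|_\Sigma^2=\widetilde O\Big(\frac{d(1+\tau_0^2)}n\Big)=\widetilde O\Big(\frac dn+\frac{d^2}{\varepsilon^2n^2}+\frac{d\,\rho(k_0)}{\varepsilon n}\Big).$$

*Proof.* Let $M=M_{\mathbf 1}$, $\hat\beta=M^{-1}\sum_iy_ix_i$ and $\hat r_i=y_i-x_i^\top\hat\beta$. The ridge bias has $M$-norm at most $\sqrt\xi\,\|\beta^\star\|\le1$. Given the covariates, each $\hat r_i$ is therefore Gaussian with variance at most one and mean of absolute value at most one.

By standard Gaussian bounds and Lemma D.2, with probability $0.99$ no sample is altered by preprocessing,
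$$\sum_ix_ix_i^\top\succeq\frac n2\Sigma,\qquad\|x_i\|^2_{\Sigma^{-1}}\le\frac{Ln}8,\qquad|\hat r_i|\le\frac R2,\qquad\|\hat\beta-\beta^\star\|_M=O(\sqrt d),$$
and every pseudo-expectation with budget at most $2j+3$, where $j\le K$, satisfies
$$\tilde{\mathbb E}\sum_iz_i\langle x_i,v-v_0\rangle^2\le\frac{\rho_jn}8\,\tilde{\mathbb E}\|v-v_0\|_\Sigma^2\qquad\text{for all }v_0\in\mathbb R^d.\tag{4}$$
For (4), we applied Lemma D.2 in the variable $\Sigma^{1/2}(v-v_0)$. Fix such a dataset.

**A trial accepts with constant probability.** At $w=\mathbf 1$, the objective in $\Gamma_s$ is at most $(\frac n8+\frac n4-\frac n2)\tilde{\mathbb E}\|v\|_\Sigma^2\le0$. So $\mathbf 1$ is admissible at every level.

Let $s\le1/\theta$, so that $\tau_s^2L\le1$. Consider $\beta=\hat\beta-v^*$ with $v^*\sim\mathcal N(0,\tau_s^2M^{-1})$. With probability at least $1/2$, we have $\|\beta\|\le P^2$ and
$$|u_i^*|\le R\tau_s\sqrt L/4\quad\text{for all }i,\qquad\text{where }u_i^*=\langle x_i,v^*\rangle .$$
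For such $\beta$, the vector $\mathbf 1$ fits $\beta$, and $b_{\mathbf 1}=Mv^*$. Writing $u_i'=u_i-u_i^*$,
$$2\langle b_{\mathbf 1^z},v\rangle-v^\top M_{\mathbf 1^z}v=\|v^*\|_M^2-\|v-v^*\|_M^2+\sum_iz_i\big[(\hat r_i-u_i')^2-(\hat r_i+u_i^*)^2\big].$$
For $j\ge s$, use $-2\hat r_iu_i'\le\rho_j\hat r_i^2+u_i'^2/\rho_j$ and (2). The bracket is then at most
$$\frac2{\rho_j}u_i'^2+\frac{\rho_jR^2}4+\frac{R^2\tau_s\sqrt L}4\ \le\ \frac2{\rho_j}u_i'^2+\theta\tau_j^2 .$$
The gap is a nonnegative quadratic in $v$, hence a sum of squares. So the inequality survives multiplication by $z_i$ under $\tilde{\mathbb E}$.

By (4), $\frac2{\rho_j}\tilde{\mathbb E}\sum_iz_iu_i'^2\le\tilde{\mathbb E}\|v-v^*\|_M^2$. It follows that $\Phi_s(\mathbf 1,\beta)\le\|v^*\|_M^2/\tau_s^2$. On this set of $\beta$, therefore, $e^{f_s}$ is at least $e^{-\theta}$ times the density of $\mathcal N(\hat\beta,\tau_s^2M^{-1})$.

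Summing over $s\le1/\theta$ gives $q_X\ge\frac18(1-e^{-1})e^{-5}>5/T$. Some trial accepts with probability at least $0.99$.

**Accepted outputs are accurate.** Except with probability $O(T/n^2)\le0.01$, every trial has $\theta s\le2\log n$ and $\|g\|=\widetilde O(\sqrt d)$. Suppose such a trial accepts $\beta$, and let $w'_i=w_i\omega_i$ as in Lemma A.5. No residual in the support of $w'$ is clipped, and $\sum_i\hat r_ix_i=\xi\hat\beta$. Hence
$$M_{w'}(\hat\beta-\beta)=b_{w'}(\beta)+\sum_i(1-w_i')\hat r_ix_i .$$
Since $\|x_i\|_{M^{-1}}\le\sqrt L$ and $\sum_i(1-w'_i)\le2s$, the right side has $M^{-1}$-norm at most $\tau_s\|g\|+2sR\sqrt L$. By (2), this is $\widetilde O(\tau_0\sqrt d)$.

By (F1) and (4), $M_{w'}\succeq M/2$. So $\|\beta-\hat\beta\|_M=\widetilde O(\tau_0\sqrt d)$, and the theorem follows from $M\succeq\frac n2\Sigma$. □

### B.2 Proof of Theorem 1.2

Appendix A gives privacy and running time. Decreasing $\delta$ by a constant factor, we may assume $\delta\le0.1$, so the implementation preserves success probability $0.9$.

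We now check Theorem B.1. Each quantity to be bounded decays polynomially in $n$, so logarithmic factors can be absorbed by a polylogarithmic increase in $n$. We have $K=O(\Lambda/\varepsilon)$ and $k_0=O(\min\{\Lambda,d\}/\varepsilon)$.

The conditions $L\le\theta$ and $\rho_K\le1$ hold once $n\gtrsim d/\varepsilon+K+(dK)^{2/3}$. The condition $\tau_0^2L\le1/2$ follows from making the error bound small. The first two error terms, and the contribution of $d/n$ to $\rho(k_0)$, are at most $\alpha^2$ once $n\gtrsim d/\alpha^2+d/(\alpha\varepsilon)$.

At $n=n^\star\le d^2$ we have $n^2\le nd^2$, so the remaining error term is of order
$$\frac d{\varepsilon n}\cdot\frac{\sqrt{k_0d}}{n^{3/4}}=O\Big(\alpha^2\Big(\frac{n_{\rm acc}}n\Big)^{7/4}\Big).$$
This proves the first bound. For the second, use $\rho(k)=\widetilde O((d+k\sqrt d)/n)$. Then $\rho_K\le1$ once $n\gtrsim d+d\lambda/\varepsilon$, and the last error term is $\widetilde O(d^2(1+\lambda)/(\varepsilon n)^2)$. □

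*Remark B.2 (Unknown noise level).* The proof uses only that the noise variance is at most one. Suppose the standard deviation $\sigma\in[1/P,P]$ is unknown. Given a guess $\hat\sigma$, run DSP with the labels rescaled by $\hat\sigma$. On fresh samples, use a Laplace-noised count to check whether most residuals are at most $2\hat\sigma$ in absolute value. With probability at least $0.8$, this check passes if $\hat\sigma\ge\sigma$ and fails if $\hat\sigma\le\sigma/8$. Binary search over powers of two, with majority votes on fresh data, finds $\sigma$ up to a constant factor. This multiplies the sample size by $\mathrm{poly}(\log\log P)$.

## C LOWER BOUNDS

### C.1 Evidence for Hypothesis 1.4

**Proposition C.1.** *Assume (1). Let $f$ be a polynomial of degree at most $D=d^{c/3}$ in the covariates, whose coefficients are square-integrable functions of the labels. Then $|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\mathrm{Var}_{\rm null}f}$.*

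*Proof.* Let $h_j$ be the orthonormal Hermite polynomials, and let $m_j=\mathbb E_y\big[\mathbb E[h_j(\langle x,v\rangle)\mid y]^2\big]$. The inner expectation equals $\gamma^{j/2}\,\mathbb Eh_j(W_\mu)$. Thus $m_0=1$ and $m_1=m_2=m_3=0$.

We have $\sqrt{j!}\,h_j(t)=\mathbb E(t+\mathrm iG)^j$ and $\mathbb E|G|^j\le\sqrt{2^jj!}$. Since $O_\mu$ has density at most $2\varphi$, these give $m_j\le\eta^2(C_1\gamma/\eta)^j$ for $j\ge4$, with $C_1$ an absolute constant.

Expand $f$ in the Hermite basis given the labels, and apply Cauchy–Schwarz. With $v'$ an independent copy of $v$, the squared ratio to be bounded is at most
$$\sum_{1\le j_1+\dots+j_N\le D}\mathbb E\langle v,v'\rangle^{\sum_ij_i}\prod_im_{j_i}\ \le\ \Big(1+\sum_{j\ge4}m_j(D/d)^{j/2}\Big)^N-1 .$$
Here we used $0\le\mathbb E\langle v,v'\rangle^q\le(q/d)^{q/2}$. By (1), the inner sum is $O(\gamma^4D^2/(\eta^2d^2))=o(1/N)$. □

### C.2 Proof of Theorem 1.5

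Let $\mathcal A$ be an algorithm contradicting the theorem. After decreasing $c$, we have $n\le d^{-c}\max\{n_{\rm geo},n_{\rm acc}\}$. In both cases below, we set
$$\eta=\frac\Lambda{8\varepsilon n}\le\frac18,\qquad k=\Big\lfloor\frac\Lambda{4\varepsilon}\Big\rfloor,$$
and we verify that $\Lambda\ge\sqrt d$. Then $n$ planted samples contain at most $k$ outliers with probability $1-o(1)$, and $k\delta^{3/4}=o(1)$. For datasets differing in at most $k$ samples, group privacy gives
$$\Pr[\mathcal A(X)\in E]\le\delta^{-1/4}\big(\Pr[\mathcal A(X')\in E]+k\delta\big).\tag{5}$$

#### C.2.1 The Case $n_{\rm geo}\ge n_{\rm acc}$

Take $\gamma=1$, $\kappa=0$ and $N=n$. The inequality $n_{\rm geo}\ge d/\varepsilon$ gives $\Lambda\ge\sqrt d$. Condition (1) holds, with a smaller constant, because
$$\frac n{\eta^2d^2}=64\Big(\frac n{n_{\rm geo}}\Big)^3,\qquad\frac1\eta=\frac{8dn}{n_{\rm geo}^{3/2}}\le8d^{1/2-c}.$$

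Draw $\beta_0\sim\mathcal N(0,\delta^{-2}I)$ and run $\mathcal A$ on $(x_i,\,y_i+x_i^\top\beta_0)$. Answer "null" if the output is within distance one of $\beta_0$. Under the null, this has probability at least $0.9-o(1)$.

Under the planted law, removing the component of $\beta_0$ along $v$ changes only the labels of outliers. After this removal, the output is independent of $\langle\beta_0,v\rangle$ given $v$. It is then within distance one of $\beta_0$ with probability at most $\delta$. By (5), we answer "null" with probability $o(1)$. This contradicts Hypothesis 1.4(a).

#### C.2.2 The Case $n_{\rm acc}\ge n_{\rm geo}$

Increase $\delta$, if necessary, so that $\Lambda\le d/2000$. This preserves privacy, does not increase $n_{\rm geo}$, and changes $n_{\rm acc}$ by at most a constant factor. Take $N=2n$, $\kappa=1/\log d$, and
$$a=16\alpha\sqrt{\Lambda/d}\le\frac\alpha2,\qquad\gamma=\frac{a^2}{\kappa^2\eta}=\widetilde O\Big(\frac{\varepsilon\alpha^2n}d\Big).$$
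Put $t=n/n_{\rm acc}=O(d^{-c})$. Substituting $n_{\rm acc}^7=d^6\Lambda^2/(\alpha^8\varepsilon^6)$ gives, up to logarithmic factors,
$$\frac{n\gamma^4}{\eta^2d^2}\approx t^7,\qquad\frac{\gamma^2}{\eta^2d}\approx t^7\,\frac{(d/\alpha^2)(d/\alpha\varepsilon)^2}{n^3}\le t^7,\qquad\gamma^4\approx t^7\,\frac{n_{\rm geo}^3}{n^3}=O(t^4).$$
So (1) holds with a smaller constant, and $\gamma=o(1)$. Moreover,
$$\frac{\Lambda^2}d=\frac{n_{\rm acc}^7}{(d/\alpha^2)(d/\alpha\varepsilon)^6}\ge t^{-7}.\tag{6}$$

Given $n$ samples, a *masked run* proceeds as follows. Draw a $d\times d$ matrix $A$ with i.i.d. standard Gaussian entries, and draw $\beta_0\sim\mathcal N(0,\delta^{-6}I)$. Run $\mathcal A$ on the samples $(Ax_i,\ y_i+\langle Ax_i,\beta_0\rangle)$. If its output is $\beta$, return $b=A^\top(\beta-\beta_0)$.

**Lemma C.2 (Privacy forces correlation with $v$).** *On planted data, the event $E=\{\|b\|\le\alpha,\ \langle b,v\rangle\le a/2\}$ has probability $o(1)$.*

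*Proof.* Define *clean* data by setting $\langle x,v\rangle=\sqrt{1-\gamma}\,G+ay$ in every sample. With probability $1-o(1)$, all labels satisfy $|\kappa y_i|\le c_0$, and then the clean and planted datasets differ only at outliers. By (5), it suffices to show that $\Pr[E]\le4\delta$ on clean data.

**The clean model.** Put $\gamma'=\gamma-a^2\in[0,\gamma]$, $S=(I-\gamma'vv^\top)^{1/2}$ and $a'=a/(1-\gamma')\in[a,\alpha]$. Clean samples have the form
$$x_i=Sg_i,\qquad y_i=a'\langle x_i,v\rangle+\zeta_i,$$
where $g_i\sim\mathcal N(0,I)$ and $\zeta_i\sim\mathcal N(0,1-aa')$ are independent of each other and of $v$. Let $A'=AS$ and $\beta_1=\beta_0+a'A^{-\top}v$. The algorithm receives $(A'g_i,\ \langle A'g_i,\beta_1\rangle+\zeta_i)$. Define its error
$$\mathsf e=A'^\top(\beta-\beta_1)=S(b-a'v).$$
On $E$, we have $\|\mathsf e\|\le2\alpha$ and $\langle\mathsf e,v\rangle\le-a/4$. Hence
$$\langle-\mathsf e/\|\mathsf e\|,\,v\rangle\ge a/(8\alpha)=2\sqrt{\Lambda/d}.\tag{7}$$

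**The translation hides $v$.** We have $\Pr[\|A^{-1}\|>r]=O(\sqrt d/r)$ for all $r>0$ (Edelman, 1988). So $\|A^{-1}\|\le\delta^{-2}$ except with probability $\delta$. Given such an $A$ and given $v$, the law of $\beta_1$ is within total variation $\delta$ of $\mathcal N(0,\delta^{-6}I)$.

At a total cost of $2\delta$, we may therefore take $\beta_1$ to be independent of $(A,v)$. Then $\mathsf e$ and $v$ are conditionally independent given $A'$.

**The change of basis hides $v$.** Given $v$, the rows of $A'$ are i.i.d. $\mathcal N(0,S^2)$. So, given $A'$, the vector $v$ has density proportional to $e^{-U}$ on the sphere, where
$$U(v)=\frac{\gamma'}{2(1-\gamma')}\|A'v\|^2 .$$
Except with probability $e^{-d/2}\le\delta$, we have $\|A'\|\le3\sqrt d$. The spherical Hessian of $U$ is then at least $-9d\gamma'/(1-\gamma')=-o(d)$, while the Ricci curvature is $d-2$.

By the Bakry–Émery criterion, if $\mathrm{Ric}+\nabla^2U\succeq m>0$, a $1$-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-mr^2/2}$ (Bakry et al., 2014). We apply it with $m=d/2$. Linear functions have mean zero because $U$ is even. Thus (7) has conditional probability at most $e^{-\Lambda}=\delta$. The failure probabilities sum to $4\delta$. □

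*Concluding Theorem 1.5.* Perform independent masked runs on the two halves of the data, obtaining $b_1$ and $b_2$. Answer "null" if both have norm at most $\alpha$ and $\langle b_1,b_2\rangle\le0$.

For an orthogonal matrix $Q$, the substitution $(A,x_i)\mapsto(AQ^\top,Qx_i)$ preserves the input to $\mathcal A$ and sends $b$ to $Qb$. So $b$ is rotationally invariant under the null. Under the planted law, it is invariant under rotations that fix $v$.

Under the null, $\mathcal A$ sees the model with $\Sigma=AA^\top$ and $\beta^\star=\beta_0$. This model has range $\delta^{-4}$ with probability $1-o(1)$, and $\|b\|=\|\beta-\beta^\star\|_\Sigma$. By accuracy and symmetry, we answer "null" with probability at least $0.4$.

Under the planted law, suppose both norms are at most $\alpha$. By Lemma C.2 and invariance, outside an event of probability $o(1)$,
$$\langle b_1,b_2\rangle\ge\frac{a^2}4-\frac{\alpha^2\log d}{\sqrt d}=\frac{\alpha^2}{\sqrt d}\Big(\frac{64\Lambda}{\sqrt d}-\log d\Big).$$
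This is positive by (6). So we answer "null" with probability $o(1)$, contradicting Hypothesis 1.4(b). □

## D BASIC PRIMITIVES

### D.1 A Proposal with Heavier Tails

**Lemma D.1.** *Let $\|a_1\|,\dots,\|a_n\|\le1$ and $R^2\ge4\log(4n)$. There is a sampler that either rejects or returns $g\in\mathbb R^d$ together with the value $\nu(g)$ of its sub-probability density. Every $g\in\mathbb R^d$ has a decomposition $g=g_0+\Delta$ with*
$$\max_i|\langle a_i,g_0\rangle|\le R,\qquad\nu(g)\ge\tfrac12\varphi(g)\,e^{\|\Delta\|^2/12}.$$

*Proof.* Define the *greedy path* from $g$ by a perceptron-style rule. While the current point $g'$ has $|\langle a_i,g'\rangle|>R$ for some $i$, take the least such $i$ and subtract $R\,\mathrm{sign}(\langle a_i,g'\rangle)\,a_i$. Each step lowers $\|g'\|^2$ by at least $R^2$. So the path ends at some $g_0$ after $j$ steps, and
$$D:=\|g\|^2-\|g_0\|^2\ge jR^2 .$$
With $\Delta=g-g_0$, we also have $D=\|\Delta\|^2+2\langle g_0,\Delta\rangle\ge\|\Delta\|^2-2jR^2$. Hence $\|\Delta\|^2\le3D$.

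The sampler draws $j\ge0$ with probability $2^{-j-1}$, a uniform sequence of $j$ signed indices, and $g_0\sim\mathcal N(0,I)$. It adds the corresponding vectors $\pm Ra_i$ to $g_0$ to form $g$. It rejects unless the sequence is exactly the greedy path from $g$. Each $g$ arises from exactly one sequence, so
$$\nu(g)=\tfrac12(4n)^{-j}\varphi(g_0)=\tfrac12\varphi(g)\,e^{D/2-j\log(4n)}\ge\tfrac12\varphi(g)\,e^{D/4}.\qquad\square$$

### D.2 A Degree-Six Deletion Certificate

**Lemma D.2.** *There is a constant $C$ such that the following holds. Let $n\ge d$ be large, and let $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ be independent. With probability $0.999$, every pseudo-expectation with any budget $k\in[1,n]$ satisfies*
$$\tilde{\mathbb E}\sum_iz_iu_i^2\le\frac{\rho(k)\,n}8\,\tilde{\mathbb E}\|v\|^2 .$$

*Proof.* Here $\lesssim$ hides powers of $\log n$. We work on the standard events $\|x_i\|^2\lesssim d$, $|\langle x_i,x_j\rangle|\lesssim\sqrt d$ for $i\ne j$, and $\|\sum_ix_ix_i^\top\|\lesssim n$. Write $U=\tilde{\mathbb E}\sum_iz_iu_i^2$ and $N=\tilde{\mathbb E}\|v\|^2$.

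**The cross-leverage bound.** Cauchy–Schwarz gives $U^2\le N\,\tilde{\mathbb E}\|\sum_iz_iu_ix_i\|^2$. We have $2|\tilde{\mathbb E}z_iz_ju_iu_j|\le\tilde{\mathbb E}z_iz_j(u_i^2+u_j^2)$. With the budget constraint, this gives $U^2\lesssim N(d+k\sqrt d)U$, which is the first branch of $\rho(k)$.

**A matrix norm.** Let $Y_i=x_ix_i^\top-I$. Define $\mathcal M_{(i,l),(j,m)}=\mathrm{tr}(Y_iY_jY_lY_m)$ when $i,j,l,m$ are distinct, and zero otherwise. We claim that $\mathbb E\|\mathcal M\|\lesssim nd^2+n^2$.

Write the data matrix as $(G^1+\dots+G^8)/\sqrt8$, with independent standard Gaussian matrices $G^t$. For $t\ne t'$, the conditional expectation of $G^t_{ia}G^{t'}_{ib}$ given the data is $(Y_i)_{ab}/8$. So $\mathcal M$ is $8^4$ times the conditional expectation of the matrix $\mathcal M'$ whose entries, for distinct $i,j,l,m$, are
$$\sum_{a,b,c,e\in[d]}G^1_{ia}G^2_{ib}G^3_{jb}G^4_{jc}G^5_{lc}G^6_{le}G^7_{me}G^8_{ma}.$$
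By Jensen's inequality, it suffices to bound $\mathbb E\|\mathcal M'\|$.

We use the iterated noncommutative Khintchine inequality (Haagerup & Pisier, 1993; see Bandeira et al., 2025). It bounds $\mathbb E\|\mathcal M'\|$ by $O(\log^4n)$ times the largest norm of a *flattening* of the coefficient tensor. A flattening appends the index pair of each $G^t$ to either the row index or the column index.

Each flattening here is a $0/1$ matrix. Its row index fixes a set $\mathcal R\supseteq\{i,l\}$ of the eight letters, and its column index fixes a set $\mathcal C\supseteq\{j,m\}$. Together these sets cover all the letters. The squared norm is at most the largest row sum times the largest column sum. This is at most $n^4d^4/W$, where $W$ is the product of the ranges of the letters in $\mathcal R\cap\mathcal C$.

The two letters of each factor lie together in $\mathcal R$ or together in $\mathcal C$. So each of the four paths $ibj$, $jcl$, $lem$, $mai$ meets $\mathcal R\cap\mathcal C$. A letter of range $n$ lies on two paths, and a letter of range $d$ lies on one. Hence $W\ge\min\{\sqrt n,d\}^4$, which proves the claim. By Markov's inequality, we may assume $\|\mathcal M\|\lesssim nd^2+n^2$.

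**Repeated indices.** Put $C_j=\sum_{i\ne j}z_iY_iY_j$ and $B=\sum_jz_jC_j$. The matrix $B$ is symmetric. Inclusion–exclusion over coinciding indices in $\mathrm{tr}B^2$ gives
$$\|B\|_F^2=(z\otimes z)^\top\mathcal M(z\otimes z)+\sum_jz_j\|C_j+C_j^\top\|_F^2-\frac12\sum_{i\ne j}z_iz_j\|Y_iY_j+Y_jY_i\|_F^2 .$$
Let $c$ be a real unit vector and let $S=\sum_{i\ne j}c_iY_i$. Then $\|S\|_F\lesssim d\sqrt n$, and
$$\|Sx_j\|\le\Big\|\sum_{i\ne j}c_i\langle x_i,x_j\rangle x_i\Big\|+\sqrt n\,\|x_j\|\lesssim\sqrt{nd}.$$
Thus $\|SY_j\|_F\le\|Sx_j\|\|x_j\|+\|S\|_F\lesssim d\sqrt n$. As quadratic forms in $z$, this says $\|C_j+C_j^\top\|_F^2\lesssim nd^2\sum_iz_i^2$. Consequently,
$$\tilde{\mathbb E}\|Bv\|^2\le\tilde{\mathbb E}\big[\|B\|_F^2\|v\|^2\big]\lesssim(nd^2+n^2)\,\tilde{\mathbb E}\big[Z^2\|v\|^2\big]\le k^2(nd^2+n^2)N .$$
The first two steps use squares of polynomials of degree at most three, and the last uses the budget twice. Cauchy–Schwarz now gives $\tilde{\mathbb E}\,v^\top Bv\lesssim k\sqrt{nd^2+n^2}\,N$.

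**Conclusion.** Let $A=\sum_iz_iY_i$. Then $A^2=\sum_iz_iY_i^2+B$ and $Y_i^2\preceq\|x_i\|^2x_ix_i^\top+I$. Since $\tilde{\mathbb E}\,v^\top Av\ge U-kN$,
$$(U-kN)_+^2\le N\,\tilde{\mathbb E}\,v^\top A^2v\lesssim N\big(dU+k\sqrt{nd^2+n^2}\,N\big).$$
Solving for $U$ and using $k\le\sqrt{kn}$ gives $U\lesssim\big(d+\sqrt k\,(nd^2+n^2)^{1/4}\big)N$. This is the second branch of $\rho(k)$. □
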